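\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clock}{\mathit{clock}}
\newcommand{\paid}{\mathit{paid}}
\newcommand{\smes}{\textup{S$m$ES}}

\title{Near-Optimal Stochastic Evaluation of Boolean Constraints:\\
A Dichotomy for Independent Variables under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observations are costly, one wants to determine the value of a propositional formula at low expected cost. Computing the optimum is \#P-hard. We determine for which kinds of constraints a polynomial-time strategy can come within a constant factor of it, for arbitrary positive costs and independent variables with arbitrary probabilities. For 2-CNF formulas we give such a strategy with approximation ratio $12$. Under the randomized Exponential Time Hypothesis there is no other case: for every finite set of Boolean relations that are not all expressible in 2-CNF, and every $\varepsilon>0$, the ratio $2^{\log^{1-\varepsilon}n}$ is unattainable on $n$ variables. Finally, we prove that evaluating monotone 3-CNF formulas has the same approximability as the Smallest $m$-Edge Subgraph problem, up to randomization, polylogarithmic factors and polynomial changes in instance size. This gives a randomized $O(n^{0.35})$-approximation for these formulas.
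\end{abstract}

\section{Introduction}\label{sec:intro}

In diagnosis and testing, a decision often depends on a known Boolean condition whose variables can only be observed at a cost. \emph{Stochastic Boolean Function Evaluation} (SBFE) asks for an adaptive order of observations that determines the value of the condition at minimum expected cost~\cite{Unluyurt25}.

Zong, Lehtonen and Rintanen~\cite{Zong26} recently gave a branch-and-bound algorithm that constructs cost-optimal decision diagrams for formulas in conjunctive normal form (CNF). They also proved that computing the optimal cost is \#P-hard. Their exact search handles random 3-CNF formulas with up to 19 variables, and their faster beam search has no guarantee on cost. This raises the question of which formulas admit a method that is both scalable and provably close to optimal.

Existing approximation algorithms leave this question open even for clauses with two literals. Observing the $n$ variables in order of cost gives ratio $n$~\cite{Kaplan05}. For monotone $k$-CNF formulas with independent variables, Allen et al.~\cite{Allen17} obtain ratio $4/\rho^k$, where $\rho$ is the smallest probability of a truth value. This bound deteriorates when some outcomes are rare, as faults and diseases usually are.

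We answer the question for independent variables, with no restriction on their costs or probabilities. As in Schaefer's classification of satisfiability problems~\cite{Schaefer78}, we fix a finite set $\Gamma$ of Boolean relations and consider conjunctions of constraints from $\Gamma$. A decision diagram can be exponentially large, so we follow the usual convention that an efficient strategy computes each next observation in polynomial time.

We make three contributions.
First, we give a deterministic strategy with ratio $12$ for all 2-CNF formulas, monotone or not (Theorem~\ref{th:two}). To our knowledge, no constant ratio was known even in the monotone case.
Second, we prove a dichotomy under the randomized Exponential Time Hypothesis. Either every relation in $\Gamma$ is expressible in 2-CNF, or no polynomial-time strategy has ratio $2^{\log^{1-\varepsilon}n}$ for any $\varepsilon>0$ (Theorem~\ref{th:dichotomy}).
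Third, we identify the obstacle that appears with three literals per clause. Evaluating monotone 3-CNF formulas is as hard to approximate as finding a smallest subgraph with a given number of edges, and no harder, up to randomization, polylogarithmic factors and polynomial changes in size (Theorems~\ref{th:hard3} and~\ref{th:three}). The hardness holds with unit costs and identically distributed variables. The converse gives a randomized strategy with ratio $O(n^{0.35})$ for arbitrary costs and probabilities.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} gives the definitions. The lower bounds are in Section~\ref{sec:complexity}. Section~\ref{sec:algo} presents the algorithm and proves its guarantees.

\section{Related Work}\label{sec:related}

\paragraph{Exact evaluation}
Zong et al.~\cite{Zong26} place SBFE between \#P and PSPACE. Their model allows dependent variables and is more general than ours in this respect. Conjunctions of independent literals are evaluated optimally by sorting on the ratio of cost to failure probability~\cite{Butterworth72}. For monotone 2-CNF formulas, exact optimization is already NP-hard, by a reduction from vertex cover~\cite{Allen17}.

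\paragraph{Approximate evaluation}
The closest work is that of Allen et al.~\cite{Allen17}, stated there for the equivalent case of disjunctive normal form (DNF). Our results show that the dependence of their ratio on $\rho$ can be removed for $k=2$ and, under our hypothesis, cannot be removed for any $k\geq3$. Deshpande et al.~\cite{Deshpande14} obtain ratio $3$ for linear threshold functions. For functions given in both CNF and DNF they obtain a ratio logarithmic in the two sizes, but the DNF of a 2-CNF formula can be exponentially large. Certification with correlated variables is studied by Ghuge et al.~\cite{Ghuge26}.

\paragraph{Classifications of Boolean constraints}
Complete classifications are known for satisfiability~\cite{Schaefer78}, for several optimization problems~\cite{Khanna01}, and for the query complexity of testing whether a valuation is close to a model~\cite{Bhattacharyya13}. We are not aware of one for SBFE. The boundary we find differs from Schaefer's, since Horn formulas, linear equations and even monotone 3-CNF formulas fall on the hard side.

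\paragraph{Techniques}
Our main loop combines known ideas. Searching for proofs of truth and falsity side by side appears in~\cite{Kaplan05,Allen17}. The payments to variables are those of the primal-dual algorithm for vertex cover~\cite{BarYehuda81}. Selecting by cost per unit of success, and comparing probabilities of not having finished, come from min-sum covering~\cite{Feige04,Im16}. The main new steps are the comparison of arbitrary adaptive procedures with simple ones in Lemmas~\ref{le:star} and~\ref{le:three}, and the reduction in Theorem~\ref{th:hard3}.

\section{Problem Statement}\label{sec:problem}

A $k$-CNF formula is a conjunction of clauses with at most $k$ literals each. We assume that no clause is a tautology. The formula is \emph{monotone} if it has no negations. A partial valuation $B$ \emph{refutes} $\phi$ if no extension of $B$ satisfies $\phi$. It \emph{determines} $\phi$ if all its extensions give $\phi$ the same value.

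\begin{definition}[Problem instance]
An instance $(\phi,X,P,c)$ consists of a formula $\phi$ over a set $X$ of $n$ variables, and, for each $x\in X$, a positive rational cost $c(x)$ and a rational probability $P(x)\in(0,1)$ of being true. The variables are independent.
\end{definition}

We write $c(S)=\sum_{x\in S}c(x)$, and $P(\phi)$ for the probability that $\phi$ is true.

\begin{definition}[Strategy and ratio]
A \emph{strategy} observes variables one at a time, paying for each. It must stop at a partial valuation that determines $\phi$, and announce the value. The least expected cost of a strategy is $\OPT$. A \emph{polynomial-time strategy} for a class of instances computes each action from the instance and the earlier observations in polynomial time. It has \emph{ratio} $r(n)$ if its expected cost is at most $r(n)\cdot\OPT$ on every instance in the class.
\end{definition}

Thus $\OPT$ is the cost of an optimal decision diagram in the sense of~\cite{Zong26}, and a polynomial-time strategy generates the one path of its diagram that is needed. Ratios are nondecreasing functions with values at least $1$. Our lower bounds also apply to randomized strategies.

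\begin{definition}[Constraint language]
A \emph{constraint language} $\Gamma$ is a finite set of Boolean relations. A \emph{$\Gamma$-formula} is a conjunction of constraints $R(x_1,\dots,x_j)$ with $R\in\Gamma$, where variables may repeat. The language is \emph{bijunctive} if each of its relations is the set of models of a 2-CNF formula.
\end{definition}

\begin{definition}[Smallest $m$-Edge Subgraph]
In \smes, the input is a graph $(V,E)$ with $N$ vertices and an integer $1\leq m\leq|E|$. The task is to find a smallest vertex set that spans at least $m$ edges.
\end{definition}

The \emph{randomized Exponential Time Hypothesis} (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

\section{Complexity}\label{sec:complexity}

We use three published results.

\begin{fact}[Manurangsi~\cite{Manurangsi17}]\label{fa:dense}
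There is a constant $\gamma_0>0$ such that, under rETH, no bounded-error polynomial-time algorithm can distinguish the following cases, given an $N$-vertex graph and an integer $\kappa$: the graph has a $\kappa$-clique, or every $\kappa$ vertices span at most $N^{-1/(\log\log N)^{\gamma_0}}\binom{\kappa}{2}$ edges.
\end{fact}

The result is stated in~\cite{Manurangsi17} for deterministic algorithms and ETH. It is proved by a reduction, which also gives the form above.

\begin{fact}[Dumer, Micciancio and Sudan~\cite{Dumer03}]\label{fa:code}
For every $\varepsilon>0$, approximating the minimum distance of a binary linear code of length $N$ within $2^{\log^{1-\varepsilon}N}$ is NP-hard under randomized quasi-polynomial-time reductions. Under rETH, it therefore has no bounded-error polynomial-time algorithm.
\end{fact}

\begin{fact}[Post's lattice~\cite{Post41,Bohler05}]\label{fa:post}
If $\Gamma$ is not bijunctive, then at least one of the relations
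\[
x\vee y\vee z,\qquad \neg x\vee\neg y\vee\neg z,\qquad x\oplus y\oplus z=0
\]
is definable by a $\Gamma$-formula with existentially quantified variables and the constants $0$ and $1$.
\end{fact}

In the notation of~\cite{Bohler05}, Fact~\ref{fa:post} says that an idempotent clone without the majority operation is contained in $S_{02}^3$, $S_{12}^3$ or $L_2$. Equality constraints can be removed by identifying variables, since no two coordinates are always equal in these three relations.

We begin with monotone formulas. The reduction makes false values so rare that following up any single one is a waste. A good strategy has to collect many of them from a dense part of a graph, where they combine in many pairs.

\begin{theorem}\label{th:hard3}
Consider monotone 3-CNF instances with unit costs, independent identically distributed variables, and $P(\phi)\leq n^{-3}$. A polynomial-time strategy with ratio $r(n)$ on these instances gives a randomized polynomial-time $O(r(N^{65})\log^2N)$-approximation for \smes. Under rETH, there is a constant $\gamma$ such that no polynomial-time strategy has ratio $n^{1/(\log\log n)^\gamma}$ on them.
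\end{theorem}

\begin{proof}
Let $(V,E)$ and $m$ form an instance of \smes\ with optimum $\kappa$. We may assume that $N$ is large. Put
\[
\ell=\lceil800\ln N\rceil,\qquad p=N^{-20},\qquad M=\left\lceil\sqrt{\ell/(mp^3)}\right\rceil .
\]
Then $N^{29}\leq M\leq N^{31}$ and $\ell\leq mp^3M^2\leq2\ell$. Each vertex $u$ has $M$ variables $x_{u,1},\dots,x_{u,M}$, called its \emph{copies}. Let
\[
\phi=\bigwedge_{uv\in E}\ \bigwedge_{i,j\leq M}(x_{u,i}\vee x_{v,j}\vee y_{uv,i,j}),
\]
where each $y$-variable occurs in one clause only. Every variable costs $1$ and is false with probability $p$. There are $n\leq N^{65}$ variables.

\emph{A small subgraph gives a cheap strategy.}
Observe all copies of the $\kappa$ vertices in an optimal set. By the Chernoff bound, each of these vertices has at least $pM/2$ false copies, except with total probability $Ne^{-pM/8}$. In that case at least $mp^2M^2/4\geq\ell/(4p)$ clauses have both $x$-variables false. Observe the $y$-variables of $\lceil\ell/(4p)\rceil$ of them. They are all true with probability at most $e^{-\ell/4}\leq N^{-200}$. Hence $\phi$ has been refuted except with probability at most $n^{-3}$, and otherwise we observe everything. This shows that $P(\phi)\leq n^{-3}$ and
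\[
\OPT\leq\kappa M+\lceil\ell/(4p)\rceil+1\leq2\kappa M .
\]

\emph{A cheap strategy gives a fractional subgraph.}
Let $K=8r(n)\kappa$, and suppose that $K\leq N$. Run the given strategy on a random valuation, and let $\xi_u$ be the fraction of the copies of $u$ that it observes. Call an observation of a $y$-variable \emph{prepared} if the other two variables of its clause have already been observed false. We exclude five events.
\begin{enumerate}
\item The run costs more than $KM$. By Markov's inequality, this has probability at most $1/4$.
\item The formula is true. This has probability at most $n^{-3}$.
\item One of the first $NM$ observations is an unprepared observation of a $y$-variable whose clause is false. At such an observation, the conditional probability that the clause is false is at most $p^2$. The event thus has probability at most $NMp^2\leq N^{-8}$.
\item One of the first $\lfloor1/(4p)\rfloor$ prepared observations returns false. This has probability at most $1/4$.
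\item For some $u$, more than $pM(\xi_u+N^{-3})$ copies are observed false. The values of the copies of $u$, listed in order of observation and followed by the unobserved ones, are independent. Kolmogorov's maximal inequality and a union bound give probability at most $N\cdot N^6/(pM)\leq N^{-2}$.
\end{enumerate}
With probability at least $1/3$, none of these occurs. The strategy must then have observed all variables of a false clause. The observation of its $y$-variable was prepared, so there were more than $1/(4p)$ prepared observations. Each uses a different pair of copies observed false. Writing $F(\xi)=\sum_{uv\in E}\xi_u\xi_v$, we obtain
\[
\frac1{4p}\leq p^2M^2\sum_{uv\in E}(\xi_u+N^{-3})(\xi_v+N^{-3})\leq p^2M^2\left(F(\xi)+\frac2N\right).
\]
Therefore $F(\xi)\geq m/(8\ell)-2/N\geq m/(16\ell)$, while $\sum_u\xi_u\leq K$.

\emph{Rounding.}
Greedily split $V$ into two sides so that the crossing edges carry at least half of $F(\xi)$. Their contribution is linear in the values on either side. If the values on the first side sum to $s$, replace them by the indicator of the $\lceil s\rceil$ vertices of that side with the largest coefficients. This does not decrease the contribution. Do the same on the second side. The result is a set of at most $K+2$ vertices spanning at least $m/(32\ell)$ edges.

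Repeat the experiment $N$ times and keep the smallest set with this many edges. Include $V$ itself as a candidate, which covers the case $K>N$. Then delete the edges spanned by the chosen set, reduce $m$ by their number, and start again. The optimum does not increase. After $O(\ell\log N)$ rounds the target has been met, and with high probability the union of the chosen sets has $O(r(N^{65})\kappa\log^2N)$ vertices.

For the last claim, take $m=\binom\kappa2$ in Fact~\ref{fa:dense}. If there is a $\kappa$-clique, a $\sigma$-approximation for \smes\ returns at most $\sigma\kappa$ vertices. Conversely, if at most $\sigma\kappa$ vertices span $m$ edges, then a random $\kappa$ of them span at least $m/(2\sigma^2)$ edges in expectation. The two cases are thus distinguished when $2\sigma^2<N^{1/(\log\log N)^{\gamma_0}}$. For large $N$, this holds for the approximation obtained from $r(n)=n^{1/(\log\log n)^{\gamma_0+1}}$.
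\end{proof}

To pass to other languages, we let expensive variables play the role of existentially quantified ones. This works because our hard formulas are almost always false, so the expensive variables are almost never needed.

\begin{theorem}\label{th:hardall}
Assume rETH. If $\Gamma$ is not bijunctive, then for every $\varepsilon>0$, no polynomial-time strategy has ratio $2^{\log^{1-\varepsilon}n}$ on $\Gamma$-formulas with arbitrary costs and independent variables.
\end{theorem}

\begin{proof}
Call a ratio \emph{small} if it is $O(2^{\log^{1-\varepsilon}n})$ for some $\varepsilon>0$. Small ratios remain small when $n$ is replaced by a polynomial in $n$. For each relation in Fact~\ref{fa:post}, we first give unit-cost instances with $P(\phi)\leq n^{-3}$ on which no small ratio is attainable.

For $x\vee y\vee z$, use Theorem~\ref{th:hard3}. For $\neg x\vee\neg y\vee\neg z$, complement all variables. For the third relation, take a nonzero binary linear code with large length $N$ and minimum distance $d$. Let $\phi$ state that each of $N$ disjoint vectors of $N$ variables is orthogonal to a basis of the code, and use the uniform distribution. Here $n=N^2$ and $P(\phi)\leq2^{-N}\leq n^{-3}$.

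Observing the support of a minimum-weight codeword in one vector refutes $\phi$ with probability $1/2$. Trying the vectors in turn gives $\OPT\leq2d+2^{-N}n\leq3d$. On the other hand, fewer than $d$ coordinates contain the support of no nonzero codeword. Any values on them extend both to a vector orthogonal to the code and to one that is not. So every run of every strategy costs at least $d$. One random run of a strategy with ratio $r$ therefore costs between $d$ and $12rd$ with probability at least $3/4$. By Fact~\ref{fa:code}, $r$ is not small.

Now choose the family whose relation is definable from $\Gamma$, and let $\phi$ be a member of it, with variables $X$. Split long equations into ternary ones by introducing partial sums. Replace each ternary constraint by its definition, and replace the constants by two variables $z_0,z_1$. This gives a $\Gamma$-formula $\phi'$ with $O(n^2)$ further \emph{hidden} variables. When $z_0=0$ and $z_1=1$, a valuation of $X$ satisfies $\phi$ exactly if it extends to a model of $\phi'$. Give each hidden variable cost $n$ and probability $1/2$. Give $z_b$ cost $1$, and let it equal $b$ with probability $1-n^{-3}$.

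To evaluate $\phi'$, observe $z_0,z_1$ and evaluate $\phi$ optimally. This refutes $\phi'$ except with probability at most $3n^{-3}$, in which case we observe everything at cost $O(n^3)$. Hence $\OPT(\phi')\leq\OPT(\phi)+O(1)=O(\OPT(\phi))$.

Conversely, simulate any strategy for $\phi'$ with the answers $z_0=0$ and $z_1=1$. If it requests a hidden variable, observe the rest of $X$ instead, at no greater cost, and stop. If it stops before such a request, its observations determine $\phi$. We have conditioned on an event of probability at least $1/2$, so the expected cost at most doubles. A small ratio for $\Gamma$-formulas would thus give a small ratio for the chosen family.
\end{proof}

\section{Algorithm for Near-Optimal Evaluation}\label{sec:algo}

Algorithm~\ref{alg:main} works toward both possible answers. To prove $\phi$ true, it spreads payments over the variables of unsatisfied clauses, and observes a variable once it is paid for. To prove $\phi$ false, it runs short adaptive procedures that may fail.

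\begin{definition}[Probe and price]
Let $B$ be a partial valuation that does not determine $\phi$. A \emph{probe} at $B$ is a deterministic procedure that observes further variables and ends in success or failure. It may report success only if its observations, together with $B$, refute $\phi$. Its \emph{price} is its expected cost divided by its probability of success, or $\infty$ if that probability is zero.
\end{definition}

\begin{definition}[Finder]
Let $\tau(B)$ be the least $t$ such that some probe at $B$ costs at most $t$ on every run and succeeds with probability greater than $1/2$. If there is no such probe, let $\tau(B)=\infty$. An \emph{$\alpha$-finder} is an algorithm that, given $B$, returns a probe and an upper bound $\pi\in(0,\infty]$ on its price, with $\pi\leq\alpha\,\tau(B)$.
\end{definition}

The algorithm maintains a number $\clock$, which is a lower bound on the cost of any proof that $\phi$ is true. A probe is run when its price bound is at most $\alpha\cdot\clock$. The payments are only book-keeping, and costs are incurred only by observations.

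\begin{algorithm}[t]
\caption{Evaluation of a CNF formula with an $\alpha$-finder \textsc{Find}}\label{alg:main}
\begin{algorithmic}[1]
\State $B\gets\emptyset$;\quad $\clock\gets0$;\quad $\paid(x)\gets0$ for all $x\in X$
\While{$B$ does not determine $\phi$}
  \State $(Q,\pi)\gets\Call{Find}{B}$
  \State $U\gets$ the unobserved variables of some clause not satisfied by $B$
  \State $\delta\gets\min\bigl\{\min_{x\in U}(c(x)-\paid(x)),\ \max\{0,\pi/\alpha-\clock\}\bigr\}$\label{li:delta}
  \State increase $\clock$, and $\paid(x)$ for every $x\in U$, by $\delta$
  \If{$\pi\leq\alpha\cdot\clock$}
    \State run $Q$ and add its observations to $B$\label{li:probe}
  \Else
    \State observe some $x\in U$ with $\paid(x)=c(x)$ and add its value to $B$\label{li:direct}
  \EndIf
\EndWhile
\State \Return the value of $\phi$ under $B$
\end{algorithmic}
\end{algorithm}

We construct two finders and then analyze the algorithm. In Sections~\ref{sec:stars} and~\ref{sec:three}, $B$ is fixed and has been substituted into $\phi$, so all variables under discussion are unobserved. We write $\tau$ for $\tau(B)$.

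\subsection{Probes for 2-CNF Formulas}\label{sec:stars}

A minimal refutation of a 2-CNF formula assigns at most two variables. We recall the standard argument~\cite{Baker75}. If it assigned three or more, we could drop each of three variables in turn and obtain three models. Their coordinatewise majority would be a model extending the refutation.

A \emph{star} is a probe given by a center $x$ and two lists $L_0,L_1$ of other variables. It observes $x$, finds some value $a$, and succeeds if $x=a$ refutes $\phi$. Otherwise it observes the variables of $L_a$ in order. It stops with success as soon as the latest observation and $x=a$ together refute $\phi$.

Let $q_{x,a}(y)$ be the probability that the value of $y$ refutes $\phi$ together with $x=a$. It can be computed with two 2-SAT tests. Call a star \emph{sorted} if each $L_a$ is a prefix of the list of variables with $q_{x,a}(y)>0$, taken in increasing order of $c(y)/q_{x,a}(y)$ with ties broken in a fixed way. There are $O(n^3)$ sorted stars, and their prices can be computed exactly in polynomial time.

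\begin{example}
Let $\phi=(x\vee y)\wedge(x\vee z)\wedge(\neg x\vee w)$, with uniform probabilities, $c(z)=10$, and all other costs $1$. The star with center $x$, $L_0=(y)$ and $L_1=(w)$ costs $2$ and succeeds with probability $1/2$. Its price is $4$. Appending $z$ to $L_0$ raises the success probability to $5/8$ and the expected cost to $4.5$, giving price $7.2$. A refuting pair need not share a clause, as $w=0$, $y=0$ shows.
\end{example}

A general probe can use each observation in many pairs at once. The next proof shows that this improves the price by a factor of at most two.

\begin{lemma}\label{le:star}
For 2-CNF formulas with independent variables, returning a sorted star of least price, together with that price $\pi$, is a $4$-finder.
\end{lemma}

\begin{proof}
Fix a finite $\lambda$ with $0<\lambda\leq\pi$, and regard it as a reward for success. If $x=a$ refutes $\phi$, put $G_{x,a}(S)=\lambda$ for all $S\subseteq X\setminus\{x\}$. Otherwise let $G_{x,a}(S)$ be the maximum, over all lists from $S$, of
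\[
\lambda\cdot\Pr[\text{the list succeeds after }x=a]-\E[\text{cost of the list}].
\]
The empty list is allowed, so $G_{x,a}$ is nonnegative and nondecreasing in $S$. Considering lists that begin with $y\in S$ gives, for $q=q_{x,a}(y)$,
\begin{equation}\label{eq:bellman}
\lambda q+(1-q)\,G_{x,a}(S\setminus\{y\})\leq G_{x,a}(S)+c(y).
\end{equation}

Exchanging adjacent entries shows that sorting a list by $c(y)/q_{x,a}(y)$ does not increase its expected cost. Appending $y$ to a list changes its value by a nonnegative multiple of $\lambda q_{x,a}(y)-c(y)$. The sorted list of all $y$ with $c(y)<\lambda q_{x,a}(y)$ therefore attains the maximum for $S=X\setminus\{x\}$. These lists form a sorted star, whose price is at least $\lambda$. Hence, for every $x$ and $S$,
\begin{equation}\label{eq:center}
\sum_{a\in\{0,1\}}\Pr[x=a]\,G_{x,a}(S)\leq c(x).
\end{equation}

Consider an arbitrary probe, stopped as soon as its observations refute $\phi$. Before a refutation, define the potential
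\[
\Phi=\sum_{\text{observations }x=a\text{ made so far}}G_{x,a}(S),
\]
where $S$ is the set of variables not yet observed. At a refutation, put $\Phi=\lambda$. We claim that observing $y$ increases $\Phi$ by at most $2c(y)$ in expectation.

The current valuation extends to a model, so at most one value of $y$ leads to a refutation. Suppose that no value does, or that the value which does refutes $\phi$ by itself. The old terms do not increase. The new term, or the reward $\lambda$ in its place, has expectation at most $c(y)$ by~\eqref{eq:center}. In the remaining case, the refuting value of $y$ refutes $\phi$ together with one earlier observation $x=a$, and it has probability $q_{x,a}(y)$. By~\eqref{eq:bellman}, the reward and the change in the term of $x=a$ together have expectation at most $c(y)$. The new term has expectation at most $c(y)$ by~\eqref{eq:center}, and the other terms do not increase. This proves the claim.

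Since $\Phi$ starts at zero and stays nonnegative,
\[
\lambda\cdot\Pr[\text{refutation}]\leq2\,\E[\text{cost}].
\]
If $\tau<\infty$, apply this to the probe that defines $\tau$. We get $\lambda\leq4\tau$ for every finite $\lambda\leq\pi$, and so $\pi\leq4\tau$.
\end{proof}

\subsection{Probes for Monotone 3-CNF Formulas}\label{sec:three}

By Theorem~\ref{th:hard3}, a good strategy for monotone 3-CNF formulas must be able to find dense subgraphs. We now show that this ability suffices.

\begin{lemma}\label{le:three}
A deterministic polynomial-time $\sigma(N)$-approximation for \smes\ gives a polynomial-time $O(\sigma(2n^2)\log^3n)$-finder for monotone 3-CNF formulas with independent variables.
\end{lemma}

\begin{proof}
Write $p_x$ for the probability that $x$ is false, and regard clauses as sets of variables. A refutation must contain a clause with all its variables false.

The finder tries every $t=2^jc(x)$ with $x\in X$ and $0\leq j\leq\lceil\log_2n\rceil$. For each $t$ it constructs the candidate probes below, whose price bounds are valid for any $t$. It returns the candidate with the smallest bound, or the bound $\infty$ if there is none.

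Suppose that $\tau<\infty$. As $\tau$ is a sum of at most $n$ costs, some trial has $\tau\leq t\leq2\tau$. It suffices to show that this trial produces a bound $O(\sigma(2n^2)\,t\log^3n)$. Fix a probe $Q^*$ of cost at most $t$ that succeeds with probability greater than $1/2$, and let $o_x$ be the probability that it observes $x$. Then
\begin{equation}\label{eq:budget}
\sum_xo_x\,c(x)\leq t .
\end{equation}

\emph{Step 1: expensive variables.}
Discard every variable with $c(x)>16tp_x$, together with its clauses. By~\eqref{eq:budget}, $Q^*$ observes a discarded variable to be false with probability at most $1/16$. If a unit clause remains, observing its variable has price at most $16t$, and we are done.

Our other probes end by \emph{closing}. While $\phi$ is not refuted and some remaining clause has one unobserved variable and all others false, they observe that variable. Each such observation costs at most $16t$ times the probability that it ends the probe with success. Closing therefore contributes at most $16t$ to the price.

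\emph{Step 2: heavy pairs.}
Call $\{u,v\}$ \emph{heavy} if it is a clause, or if $\sum_wp_w\geq1$, where the sum is over the clauses $\{u,v,w\}$. Let $h_0(u)$ be the sum of $p_v$ over the heavy pairs $\{u,v\}$.

Suppose that $c(u)\leq16tp_u\min\{1,h_0(u)\}$ for some $u$. List its heavy partners $v$, stopping as soon as their total $p_v$ reaches $\min\{1,h_0(u)\}/2$. The list contains a false variable with probability $s\geq\min\{1,h_0(u)\}/3$. Observe $u$. If it is false, scan the list up to the first false $v$, and close. The expected cost before closing is at most $c(u)+16tp_us\leq64tp_us$. The variables seen before $v$ have total $p$-value less than $1/2$. Thus either $\{u,v\}$ is a clause, or closing succeeds with probability at least $1-e^{-1/2}>1/3$. The price is at most $192t+16t$, and we are done.

Otherwise, since $c(u)\leq16tp_u$, every remaining $u$ has $h_0(u)<1$ and $p_uh_0(u)<c(u)/(16t)$. Charge each pair to the member observed first. The probability that $Q^*$ observes both members of a heavy pair to be false is then at most $\sum_uo_up_uh_0(u)\leq1/16$. Discard all clauses that contain a heavy pair. The remaining clauses are triples, and
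\[
g(u,v):=\sum_{w:\ \{u,v,w\}\text{ remains}}p_w<1
\]
for all $u\neq v$. Put $g(u,u)=0$.

\emph{Step 3: probes that observe a fixed set.}
We use the inequality $\Pr[Y>0]\geq(\E Y)^2/\E Y^2$ for a nonnegative count $Y$.

For a variable $z$ and a set $S$, let $\mu(z,S)$ be the sum of $p_vp_w$ over the remaining clauses $\{z,v,w\}$ in which $\{v,w\}$ meets $S$. Consider the probe that observes $z$ and, if $z$ is false, observes $S$ and closes. Let $Y$ count these clauses with $v$ and $w$ both false, so that $\E Y=\mu(z,S)$. Given that one particular clause is counted, the expectation of $Y$ is at most $\mu(z,S)+g(z,v)+g(z,w)+1\leq\mu(z,S)+3$. Hence $\Pr[Y>0]\geq\min\{1,\mu(z,S)\}/4$. The probe succeeds whenever $z$ is false and $Y>0$, so its price is at most
\begin{equation}\label{eq:centered}
\frac{4\,(c(z)/p_z+c(S))}{\min\{1,\mu(z,S)\}}+16t .
\end{equation}

Next, let $W(S)=\sum_{\{u,v\}\subseteq S}p_up_v\,g(u,v)$. From any $S$ with $W(S)>0$ we obtain a probe of price at most
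\begin{equation}\label{eq:set}
\frac{24\,c(S)}{\min\{1,W(S)\}}+80t .
\end{equation}
If $\mu(z,S)\geq1$ for some $z$, this follows from~\eqref{eq:centered} and $c(z)\leq16tp_z$. Otherwise, observe $S$ and close. Now let $Y$ count the false remaining clauses with at least two variables in $S$. Its mean $\mu$ is at least $W(S)/3$. Condition on one such clause being false. The counted clauses disjoint from it contribute at most $\mu$ in expectation. Those that meet it in exactly a given variable contribute at most $1$, as do those that meet it in exactly a given pair. Including the clause itself, the total is at most $\mu+7$. Thus $\Pr[Y>0]\geq\mu/(\mu+7)\geq\min\{1,W(S)\}/24$, which gives~\eqref{eq:set}.

\emph{Step 4: following up one false variable.}
Let $\beta=16\lceil\log_2(n+1)\rceil$, and define
\[
L(u)=\{v:c(v)\leq\beta t\,p_v\,g(u,v)\},\qquad h(u)=\sum_{v\in L(u)}p_v\,g(u,v).
\]
Suppose that $c(u)\leq16tp_u\min\{1,h(u)\}$ for some $u$. Choose $S\subseteq L(u)$ so that $h'=\sum_{v\in S}p_vg(u,v)$ lies between $\min\{1,h(u)\}$ and $2$. Then $\mu(u,S)\geq h'/2$, $c(S)\leq\beta th'$ and $c(u)/p_u\leq16th'$. By~\eqref{eq:centered}, we have a probe of price at most $(144+8\beta)t$, and we are done.

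Otherwise $p_uh(u)<c(u)/(16t)$ for all $u$, as in Step~2. Say that $Q^*$ \emph{finds} $(u,v,w)$ if these variables form a remaining clause and are observed false in this order. It finds a triple with $v\in L(u)$ with probability at most $\sum_uo_up_uh(u)\leq1/16$. We have now excluded three events of probability at most $1/16$ each. So $Q^*$ finds a triple with $v\notin L(u)$ with probability at least $5/16$.

\emph{Step 5: a dense set exists.}
Let $S$ be the random set observed by $Q^*$, and let $F_u$ indicate that $u$ is false. Put
\[
D_v=\sum_{u\in S:\ v\notin L(u)}F_u\,g(u,v).
\]
When $v$ is about to be observed, the conditional probability of finding a triple $(u,v,w)$ with $v\notin L(u)$ is at most $p_v$ times the part of $D_v$ accumulated so far. Therefore
\begin{equation}\label{eq:light}
\frac5{16}\leq\E\sum_{v\in S}p_vD_v .
\end{equation}
Each $g(u,v)$ that occurs in $D_v$ is less than $\theta_v=c(v)/(\beta tp_v)$. Define
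\[
Z_v=\sum_{u\in S:\ v\notin L(u)}(F_u-2p_u)\,\frac{g(u,v)}{\theta_v},\qquad Z=\max\{0,\max_vZ_v\}.
\]
For $0\leq a\leq1$ we have $\E e^{aF_u}\leq1+2ap_u\leq e^{2ap_u}$. The exponential of the partial sums of $Z_v$ is thus a supermartingale along the run of $Q^*$, and $\E e^{Z_v}\leq1$. Since $e^Z\leq1+\sum_ve^{Z_v}$, Jensen's inequality gives $\E Z\leq\ln(n+1)\leq\beta/16$. On every run, $c(S)\leq t$ implies
\[
\sum_{v\in S}p_vD_v\leq\sum_{v\in S}p_v\theta_vZ+2\sum_{v\in S}\sum_{u\in S}p_up_v\,g(u,v)\leq\frac Z\beta+4W(S).
\]
Together with~\eqref{eq:light}, this gives $\E W(S)\geq1/16$. Hence some fixed set $S^*$ has $c(S^*)\leq t$ and $W(S^*)\geq1/16$.

\emph{Step 6: finding a dense set.}
Ignore the variables of cost greater than $t$. Give each pair $\{u,v\}$ weight $p_up_vg(u,v)\leq1$, and ignore the pairs of weight less than $1/(16n^2)$. The set $S^*$ retains weight at least $1/32$. Round each cost up to the nearest $2^it/n$ with $i\geq0$, and call $i$ the level of the variable. The rounded cost of $S^*$ is at most $3t$.

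Group the pairs by the levels $i\leq j$ of their endpoints and by their weight, within a factor of two. There are $O(\log^3n)$ groups. In one of them, $S^*$ spans some number $m$ of pairs, with total weight $\Omega(1/\log^3n)$. The finder tries all groups and all $m$.

Regard the group as a graph, and replace each vertex of level $j$ by $R=2^{j-i}\leq2n$ copies with the same neighbors. Nothing changes if $i=j$, and otherwise the graph is bipartite. The new graph has at most $2n^2$ vertices, and $S^*$ gives at most $3n/2^i$ of them that span $Rm$ edges. The \smes\ algorithm returns at most $3\sigma n/2^i$ vertices that span at least $Rm$ edges, where $\sigma=\sigma(2n^2)$.

If $i<j$ and $s$ copies were returned, replace them by the $\lceil s/R\rceil$ original vertices of level $j$ with the most neighbors among the returned vertices of level $i$. In either case, we obtain a set $S$ that spans at least $m$ pairs of the group. It satisfies $c(S)\leq(3\sigma+2)t$ and $W(S)=\Omega(1/\log^3n)$. By~\eqref{eq:set}, it gives a probe of price $O(\sigma t\log^3n)$.
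\end{proof}

\subsection{Correctness of the Algorithm}

\begin{lemma}\label{le:main}
On a $k$-CNF formula, Algorithm~\ref{alg:main} with a deterministic $\alpha$-finder determines $\phi$ in at most $n$ iterations. Its expected cost is at most $2(k+\alpha)\OPT$.
\end{lemma}

\begin{proof}
Line~\ref{li:delta} maintains $\paid(x)\leq c(x)$. If line~\ref{li:direct} is reached, then $\delta$ equals the first term of the minimum, so a fully paid variable exists. A probe of finite price makes at least one observation. Each iteration therefore observes a new variable.

Let $T$ be the final value of $\clock$. Since $|U|\leq k$, the observations on line~\ref{li:direct} cost at most $\sum_x\paid(x)\leq kT$ in total. Given the history, a probe run on line~\ref{li:probe} has expected cost at most $\alpha\cdot\clock$ times its probability of success. At most one probe succeeds, and when it does, $\clock=T$. Summing over the iterations bounds the expected cost of all probes by $\alpha\,\E T$. It remains to show that $\E T\leq2\,\OPT$.

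Let $C^*$ be the cost of a fixed optimal decision diagram on the same random valuation. Suppose first that this valuation satisfies $\phi$. The diagram then observes, in every clause, a variable whose literal is true. Whenever the algorithm selects that clause, this variable belongs to $U$, because $B$ does not satisfy the clause. Every increase of $\clock$ is thus paid to a variable that the diagram observes. Hence $C^*\geq T$ whenever $\phi$ is true.

Fix $t\geq0$. If $T>t$, then exactly one iteration raises $\clock$ from at most $t$ to more than $t$. Whether an iteration does so is determined by the history at its start. Condition on such a history, which amounts to conditioning on its partial valuation $B$. As $\delta>0$, the new value of $\clock$ is at most $\pi/\alpha\leq\tau(B)$, and so $t<\tau(B)$.

By the preceding paragraph, $C^*\leq t$ is now possible only if $\phi$ is false. Follow the optimal diagram, taking values from $B$ where available, and stop before its cost exceeds $t$. This is a probe at $B$ of cost at most $t$, and it succeeds whenever $C^*\leq t$. Since $t<\tau(B)$, it succeeds with probability at most $1/2$. Summing over the histories gives
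\[
\Pr[T>t]\leq2\Pr[C^*>t].
\]
Integrating over $t$ yields $\E T\leq2\,\E C^*=2\,\OPT$.
\end{proof}

\begin{theorem}\label{th:two}
For 2-CNF formulas with arbitrary positive costs and independent variables, there is a deterministic polynomial-time strategy with ratio $12$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{le:star} and~\ref{le:main} with $k=2$ and $\alpha=4$. The loop condition is tested by solving 2-SAT and checking whether $B$ satisfies every clause.
\end{proof}

Negating a formula does not change its evaluation problem, so the same ratio holds for 2-DNF formulas.

\begin{theorem}\label{th:three}
Consider monotone 3-CNF formulas with arbitrary positive costs and independent variables. A polynomial-time $\sigma(N)$-approximation for \smes\ gives a polynomial-time strategy with ratio $O(\sigma(2n^2)\log^3n)$, randomized if the approximation is. In particular, there is a randomized polynomial-time strategy with ratio $O(n^{0.35})$.
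\end{theorem}

\begin{proof}
The deterministic case follows from Lemmas~\ref{le:three} and~\ref{le:main}. For a randomized approximation, repeat each call polynomially often and keep the smallest feasible answer. Choose the random bits once and reuse them in all calls. With enough repetitions, these bits give the promised approximation in all calls at all $3^n$ partial valuations, except with probability $\min_xc(x)/c(X)$. In the exceptional case the strategy is still correct and costs at most $c(X)$. This adds at most $\min_xc(x)\leq\OPT$ to the expected cost for a nonconstant $\phi$.

Chlamt\'a\v{c}, Dinitz and Krauthgamer~\cite{Chlamtac12} approximate \smes\ within $O(N^{3-2\sqrt2+\varepsilon})$ in polynomial time, for every fixed $\varepsilon>0$. The last claim follows because $2(3-2\sqrt2)<0.35$.
\end{proof}

\begin{theorem}[Dichotomy]\label{th:dichotomy}
Let $\Gamma$ be a finite Boolean constraint language, and consider $\Gamma$-formulas with arbitrary positive costs and independent variables. If $\Gamma$ is bijunctive, there is a polynomial-time strategy with ratio $12$. Otherwise, under rETH, no polynomial-time strategy has ratio $2^{\log^{1-\varepsilon}n}$ for any $\varepsilon>0$.
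\end{theorem}

\begin{proof}
In the first case, replace each constraint by an equivalent 2-CNF formula on the same variables and apply Theorem~\ref{th:two}. The second case is Theorem~\ref{th:hardall}.
\end{proof}

\section{Conclusion}

For independent variables and under rETH, we have classified the finite Boolean constraint languages whose formulas can be evaluated in polynomial time within a constant factor of the optimal expected cost. They are exactly the languages expressible in 2-CNF. For these, it suffices to plan around one variable at a time, and the ratio $12$ holds unconditionally. For monotone clauses with three literals, the difficulty is that of finding dense subgraphs.

The best constant for 2-CNF formulas remains open, as does an analogue of Theorem~\ref{th:three} for longer clauses. Lemma~\ref{le:main} does not use independence, so a finder for a class of Bayesian networks would extend the guarantee to those distributions.

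\end{document}
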